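# The exact order of dependence of the value function on the graph completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider control problems whose dynamics contain a given Radon measure, and ask how much the value function changes when a jump is resolved by a different graph completion. The impulsive vector fields are bounded in $C^{m,\gamma}$, with $r=m+\gamma\ge1$, and the two completions are arbitrary rectifiable paths scaled by $\varepsilon$. We prove that the worst change, over all such data and all state dimensions, is either zero or of exact order $\varepsilon^\theta$, and we compute $\theta$ by a formula on rooted trees. This exponent can exceed the Taylor order $r+1$ by any amount. For Lipschitz fields it is determined by the derived series of the free Lie algebra and is attained by planar systems. For balanced commutators of distinct fields it satisfies a recursion of Fibonacci type.

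**Keywords:** Measure-driven control systems, graph completions, nonsmooth vector fields, rooted trees, derived series.

**AMS Classification:** 49N25, 34A37, 93B25

## 1 Introduction

This paper measures how the value function of a control problem with discontinuous trajectories reacts to a change in the way its jumps are resolved.

Briani and Zidani [5] study the system

$$dY=\sum_{i=1}^M g_i(t,Y)\,d\mu_i+g_0(t,Y,\alpha(t))\,dt,\tag{1}$$

in which the Radon measure $\mu$ is a datum and $\alpha$ is the control. They minimize a lower semicontinuous cost $\varphi(Y(T))$, which may encode a final state constraint, and characterize the value through a Hamilton–Jacobi equation. Trajectories are defined by graph completion [3, 8]: at an atom $t$, the state follows the fields $g_i$ along a chosen path $\psi_t$ with increment $\mu(\{t\})$.

The choice of this path is immaterial when the fields commute [4]. Otherwise it is part of the model, and [5, Remark 1] warns that it must be made with care. We ask the corresponding quantitative question. *Given two completions, to what order in their size $\varepsilon$ do the value functions agree?* The difficulty is that the fields in [5] are only Lipschitz.

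For smooth fields the answer is classical. The order is the first degree $n$ at which the Chen series [7] of the two paths differ. By Hambly and Lyons [15], $n$ is finite unless the paths are tree-like equivalent. For fields with $r$ derivatives, Taylor expansion gives the bound $O(\varepsilon^{\min(n,r+1)})$; see [12, Chapter 10] and [1]. In the Lipschitz case this bound is $O(\varepsilon^2)$, whatever the paths.

More is known for commutators of flows. Their asymptotics are given in [17] for smooth fields, and by Rampazzo and Sussmann [19] for a single commutator of Lipschitz fields. Feleqi and Rampazzo [11] and Montanari and Morbidelli [18] treat iterated commutators, under enough regularity to give a meaning to the Lie bracket. For the different question of exact commutation of rougher flows, see [2]. To our knowledge, the order has not been determined when the relevant brackets do not exist.

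Our main result (Theorem 3.2) determines it for every real $r\ge1$ and every pair of rectifiable paths. For integer $r$ the rule is as follows. Among the rooted trees whose iterated integrals distinguish the two paths, minimize the size of the *largest subtree, with the same root, in which no vertex has more than $r$ children*. The upper bound holds in every dimension and for countably many atoms. The lower bound is attained by one system, independent of $\varepsilon$, in a dimension that may depend on the paths.

For Lipschitz fields we show that the order is $k+1$, where $k$ is the depth in the derived series of the loop formed by the two paths (Theorem 3.4). In this case dimension two always suffices (Theorem 4.4). We also compute the worst-case order of the balanced commutator of $2^k$ distinct flows (Theorem 3.5):

| fields | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| Lipschitz | 2 | 3 | 4 | 5 |
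| $C^{1,\gamma}$ | 2 | $3+\gamma$ | $4+3\gamma$ | $5+6\gamma+\gamma^2$ |
| $C^{2,1}$ | 2 | 4 | 8 | 15 |
| $C^\infty$ | 2 | 4 | 8 | 16 |

Several tools are borrowed. Tree integrals, and the triangular systems that isolate them, come from Butcher's theory [6]; see also [14]. The link between tree height and Picard iteration is known in numerical analysis [9]. The algebra in Theorem 3.4 is that of the Magnus embedding [16], and the contraction of commutators near the identity is a classical device [13]. The new ingredients are the weight (5), a Taylor formula with several scales (Lemma 4.2) and the planar construction (Lemma 4.5).

Section 2 sets up the control problem and reduces the question to the jump maps. Section 3 states the main theorem, treats the Lipschitz case and works out the example above. Section 4 proves the estimates on the jump maps.

**Notations.** A *path* is a Lipschitz map $\psi:[0,1]\to\mathbb R^M$ with $\psi(0)=0$, and $\ell(\psi)$ is its length. Vectors carry the Euclidean norm and multilinear maps the operator norm. The closed ball of center $X$ and radius $\delta$ is $B_\delta(X)$.

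Write $\rho>0$ as $m+\gamma$, with $m$ an integer and $0<\gamma\le1$. We denote by $\|F\|_\rho$ the larger of $\|F\|_{C^m}:=\max_{j\le m}\|D^jF\|_\infty$ and the $\gamma$-Hölder constant of $D^mF$. Thus $\|\cdot\|_1$ is the bounded Lipschitz norm. Given finitely many nonnegative numbers, arrange them as $w_1\ge w_2\ge\cdots$, complete the list by zeros, and set

$$\Sigma_\rho(w):=w_1+\dots+w_m+\gamma w_{m+1},\qquad \Sigma_0(w):=0.$$

This quantity is nondecreasing in each $w_i$ and concave in $\rho$. From now on $r\ge1$ is fixed, and $m,\gamma$ refer to $r$. Finally, $\mathcal G^r_N$ is the set of maps $g=(g_1,\dots,g_M):\mathbb R^N\to\mathbb R^{N\times M}$ with $\|g\|_r\le1$.

## 2 The control problem and its graph completions

### 2.1 The state equation

Given a bounded Lipschitz $g$ and a path $\psi$, the *jump map* is $J^g_\psi(X):=\xi(1)$, where

$$\dot\xi=g(\xi)\dot\psi,\qquad \xi(0)=X.$$

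The reversed path gives the inverse map, and $J^{cg}_\psi=J^g_{c\psi}$. If $g\in\mathcal G^r_N$, then

$$\|J^g_\psi-\mathrm{Id}\|_\infty\le\ell(\psi),\qquad \mathrm{Lip}(J^g_\psi-\mathrm{Id})\le e^{\ell(\psi)}-1.\tag{2}$$

Let $\mu$ be a finite $\mathbb R^M$-valued measure on $[0,T)$, with atomless part $\mu^c$. Our assumptions are these.

- **(Hco)** The controls are the measurable maps from $(0,T)$ to a compact set $A$.
- **(Hd)** The drift $g_0(t,Y,a)$ is bounded, measurable in $t$, continuous in $(Y,a)$ and $1$-Lipschitz in $Y$.
- **(Hr)** The map $g(t,Y)$ is Borel, and $g(t,\cdot)\in\mathcal G^r_N$ for every $t$.

Fix a countable set $\mathcal T\subset[0,T)$ containing the atoms of $\mu$. A *completion* is a family of paths $(\psi_t)_{t\in\mathcal T}$ with $\psi_t(1)=\mu(\{t\})$ and $\sum_t\ell(\psi_t)<\infty$. Put $J_t:=J^{g(t,\cdot)}_{\psi_t}$. The trajectory of (1) issued from $(X,t)$ is the left continuous BV solution of

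$$Y(s)=X+\int_t^s g_0(u,Y,\alpha)\,du+\int_{[t,s)}g(u,Y)\,d\mu^c+\sum_{u\in\mathcal T\cap[t,s)}(J_u-\mathrm{Id})(Y(u)).\tag{3}$$

It exists, is unique, and is a time change of the solution of the Carathéodory equation driven by the completed graph; see [8] and [5, Theorem 2.2]. In particular, $X\mapsto Y(T)$ is a homeomorphism of $\mathbb R^N$. This map and its inverse have Lipschitz constant at most $\exp\big(T+|\mu^c|([0,T))+\sum_t\ell(\psi_t)\big)$.

### 2.2 The value functions

For a bounded lower semicontinuous $\varphi$, let $v(X,t):=\inf_\alpha\varphi(Y(T))$. A second completion $(\tilde\psi_t)$ gives jump maps $\tilde J_t$ and a value function $\tilde v$. We set

$$\ell_t:=\max(\ell(\psi_t),\ell(\tilde\psi_t)),\qquad \Lambda:=T+|\mu^c|([0,T))+\sum_t\ell_t .$$

Since $v$ and $\tilde v$ may be discontinuous, we compare them horizontally. Let $\mathbf d(v,\tilde v)$ be the infimum of the $\delta>0$ such that

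$$\inf_{B_\delta(X)}\tilde v(\cdot,t)\le v(X,t)\quad\text{and}\quad\inf_{B_\delta(X)}v(\cdot,t)\le\tilde v(X,t)\qquad\text{for all }(X,t).$$

If $\varphi$ is $0$ on a target and $1$ elsewhere, $\mathbf d$ is the supremum in time of the Hausdorff distance between the backward reachable sets. If $v$ and $\tilde v$ are $L$-Lipschitz in $X$, then

$$\|v-\tilde v\|_\infty\le L\,\mathbf d(v,\tilde v).\tag{4}$$

**Theorem 2.1.** *Under (Hco), (Hd) and (Hr), we have $\mathbf d(v,\tilde v)\le C(\Lambda)\sum_t\|J_t-\tilde J_t\|_\infty$.*

**Proof.** Call the sum $\delta$. Fix $(X,t)$ and a control, and let $Y,\tilde Y$ be the two trajectories. By (2) and (3),

$$|Y-\tilde Y|(s)\le\delta+\int_{[t,s)}|Y-\tilde Y|\,d\nu,\qquad \nu:=du+|\mu^c|+\sum_{u\in\mathcal T}(e^{\ell_u}-1)\delta_u .$$

The mass of $\nu$ is at most $\Lambda e^\Lambda$. Gronwall's inequality for measures gives $|Y(T)-\tilde Y(T)|\le\delta\exp(\Lambda e^\Lambda)$.

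Hence there is a point $\tilde X$, within $e^\Lambda\delta\exp(\Lambda e^\Lambda)$ of $X$, from which the same control and the second completion lead exactly to $Y(T)$. Thus $\tilde v(\tilde X,t)\le\varphi(Y(T))$. Take the infimum over the controls, then exchange the two completions. $\square$

## 3 The order of two completions

A *tree* is a finite rooted tree with vertices labelled in $\{1,\dots,M\}$. We write $\tau=[\tau_1,\dots,\tau_p]_i$ when the root has label $i$ and its children carry the trees $\tau_1,\dots,\tau_p$, where $p\ge0$. The tree integrals of a path and the *weight* of a tree are defined recursively by

$$\psi^\tau(s):=\int_0^s\psi^{\tau_1}\cdots\psi^{\tau_p}\,d\psi^i,\qquad |\tau|_r:=1+\Sigma_r\big(|\tau_1|_r,\dots,|\tau_p|_r\big).\tag{5}$$

Thus $|\tau|_1$ is the height of $\tau$, counted in vertices, and $|\tau|_r$ lies between the height and the number of vertices. Trees of bounded height have only finitely many distinct weights, because $\Sigma_r$ uses at most $m+1$ of its arguments. So the following minimum is attained.

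**Definition 3.1.** The *order* of two paths with the same endpoint is

$$\mathrm{ord}_r(\psi,\tilde\psi):=\min\{|\tau|_r:\ \psi^\tau(1)\ne\tilde\psi^\tau(1)\},\qquad\min\emptyset:=\infty .$$

It is unchanged by reparametrization and by a common dilation of the paths.

**Theorem 3.2.** *Let $r\ge1$.*

*(a) Assume (Hco), (Hd) and (Hr). If $1\le\theta<\infty$ and $\theta\le\mathrm{ord}_r(\psi_t,\tilde\psi_t)$ for all $t\in\mathcal T$, then*

$$\mathbf d(v,\tilde v)\le C(r,\theta,\Lambda)\sum_{t\in\mathcal T}\ell_t^{\,\theta}.$$

*If all these orders are infinite, then $v=\tilde v$.*

*(b) Let $\psi,\tilde\psi$ have the same endpoint, length at most $1$, and finite order $\theta=\mathrm{ord}_r(\psi,\tilde\psi)$. Take $g_0=0$, $\mathcal T=\{t_0\}$ and $\mu=\varepsilon\psi(1)\delta_{t_0}$. There exist $N$, $g\in\mathcal G^r_N$, a bounded Lipschitz $\varphi$ and $c>0$ such that the completions $\varepsilon\psi$ and $\varepsilon\tilde\psi$ give*

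$$\|v-\tilde v\|_\infty\ge c\,\varepsilon^\theta\quad\text{and}\quad\mathbf d(v,\tilde v)\ge c\,\varepsilon^\theta\qquad\text{for all }\varepsilon\in(0,1].$$

*If $r=1$, one can take $N=2$.*

The proof relies on estimates for the quantity

$$\Delta_N(\varepsilon):=\sup_{g\in\mathcal G^r_N}|J^g_{\varepsilon\psi}(0)-J^g_{\varepsilon\tilde\psi}(0)|,$$

which we postpone to Section 4. Theorems 4.1 and 4.3 show in particular that

$$\mathrm{ord}_r(\psi,\tilde\psi)=\sup\{\theta:\ \Delta_N(\varepsilon)=O(\varepsilon^\theta)\text{ as }\varepsilon\to0,\text{ for every }N\}.\tag{6}$$

**Proof of Theorem 3.2.** Part (a) follows from Theorems 2.1 and 4.1.

For (b), use Theorem 4.3, or Theorem 4.4 if $r=1$. It gives $N$ and $c>0$ such that each $\varepsilon\in(0,1]$ admits a $g\in\mathcal G^r_N$ and a unit vector $e$ with

$$e\cdot\big(J^g_{\varepsilon\psi}(0)-J^g_{\varepsilon\tilde\psi}(0)\big)>c\,\varepsilon^\theta .$$

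For fixed $(g,e)$ this condition is open in $\varepsilon$. Hence countably many pairs $(g^n,e^n)$ serve all of $(0,1]$. The trajectories involved stay in $B_1(0)$.

Choose points $X_n$ at mutual distance at least $5$, and a smooth $\zeta$ equal to $1$ on $B_1(0)$ and supported in $B_2(0)$. Set

$$g(X):=\sum_n(\zeta g^n)(X-X_n),\qquad\varphi(X):=\sum_n\zeta(X-X_n)\,e^n\cdot(X-X_n).$$

For every $\varepsilon$, some $n$ satisfies $v(X_n,t_0)-\tilde v(X_n,t_0)>c\varepsilon^\theta$. Dividing $g$ by a constant puts it in $\mathcal G^r_N$. This amounts to dividing $\varepsilon$ by that constant, so it only changes $c$. By (2), the value functions are Lipschitz in $X$ uniformly in $\varepsilon$, and (4) gives the bound on $\mathbf d$. $\square$

**Remark 1.** Part (b) describes the worst case. For particular fields, such as commuting ones, the agreement can be better. We do not determine the least possible $N$ when $r>1$, nor the order for scalar equations.

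By the shuffle identity, a tree integral with $n$ vertices is a linear combination of $n$-fold iterated integrals. These are in turn the integrals of the trees without branching. So the first degree at which two Chen series differ is also the least number of vertices of a distinguishing tree. This yields a case where the Taylor bound is exact.

**Corollary 3.3.** *Let $\psi,\tilde\psi$ have the same endpoint, and suppose that some continuous one-form has different integrals along them. Let $n$ be the first degree at which their Chen series differ. Then $\mathrm{ord}_r(\psi,\tilde\psi)=\min(n,r+1)$.*

**Proof.** By density, some monomial one-form distinguishes the paths. It corresponds to a tree of height at most $2$, whose weight is at most $r+1$. The order is also at most $n$. Conversely, if $|\tau|_r<r+1$, every vertex of $\tau$ has fewer than $r$ children, so $|\tau|_r$ is its number of vertices. $\square$

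The corollary applies, for instance, to two injective completions with different images.

### 3.1 The Lipschitz case

Let $\lambda$ be the loop that runs along $\psi$ and then backwards along $\tilde\psi$. Then $J^g_{\varepsilon\lambda}=(J^g_{\varepsilon\tilde\psi})^{-1}\circ J^g_{\varepsilon\psi}$. By (2), for $\varepsilon\le1$ the functions $\Delta_N$ of the pairs $(\psi,\tilde\psi)$ and $(\lambda,0)$ agree up to a bounded factor. So (6) gives

$$\mathrm{ord}_r(\psi,\tilde\psi)=\mathrm{ord}_r(\lambda,0).\tag{7}$$

Let $\mathbb A$ be the free associative algebra on $e_1,\dots,e_M$, let $\mathbb A_+$ be its part of positive degree, and let $\mathfrak L\subset\mathbb A$ be the free Lie algebra. We say that a formal series lies in a graded subspace if its homogeneous components do. The Chen series of $\lambda$ is defined by

$$S_{s,t}=1+\sum_i\Big(\int_s^tS_{s,u}\,d\lambda^i(u)\Big)e_i .$$

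It is group-like, its logarithm lies in $\mathfrak L$, and $S_{0,t}=S_{0,s}S_{s,t}$ [7, 20].

The derived series is $\mathfrak L^{(0)}=\mathfrak L$, $\mathfrak L^{(k+1)}=[\mathfrak L^{(k)},\mathfrak L^{(k)}]$. We use the same notation for the free group $\mathbb F$ on $M$ letters. A word in these letters and their inverses defines a *staircase path*, made of unit steps parallel to the axes.

**Theorem 3.4.** *For any two paths with the same endpoint,*

$$\mathrm{ord}_1(\psi,\tilde\psi)=1+\sup\{k:\ \log S_{0,1}\in\mathfrak L^{(k)}\}.$$

*For the staircase paths of two words $w,\tilde w$, this equals $1+\sup\{k:\ w\tilde w^{-1}\in\mathbb F^{(k)}\}$.*

**Proof.** Write $s\sim_kt$ if $\lambda^\tau(s)=\lambda^\tau(t)$ for all trees of height at most $k$. By (7), the order is $1+\sup\{k:0\sim_k1\}$.

Let $\mathcal C_k$ be the algebra of continuous functions on $[0,1]$ that are constant on the classes of $\sim_k$. By the Stone–Weierstrass theorem, the products of tree integrals of height at most $k$ span a dense subspace of $\mathcal C_k$. Hence

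$$s\sim_{k+1}t\iff\int_s^tf\,d\lambda^i=0\quad\text{for all }f\in\mathcal C_k\text{ and all }i.\tag{8}$$

*Step 1.* Put $R=\mathfrak L^{(k)}$, and let $\mathcal I=R\mathbb A$ be the two-sided ideal it generates. We have

$$\mathfrak L\cap\mathcal I=R,\qquad R\cap R\mathbb A_+=[R,R].\tag{9}$$

Indeed, the Poincaré–Birkhoff–Witt theorem gives $\mathbb A=U(R)\otimes(\mathbb R\oplus W)$. Here $U(R)$ is the enveloping algebra, and $W$ is spanned by the nonempty ordered monomials in a basis of a complement of $R$ in $\mathfrak L$. This yields the first identity. It also yields $R\mathbb A_+=U(R)_+^2\oplus U(R)_+W$, so that $R\cap R\mathbb A_+=R\cap U(R)_+^2$. Projecting $U(R)$ onto the symmetric algebra of $R/[R,R]$ shows that the last space is $[R,R]$.

*Step 2.* We show by induction that, for $s\le t$, we have $s\sim_kt$ if and only if $\log S_{s,t}\in\mathfrak L^{(k)}$. This is clear for $k=0$. Assume it for $k$. By (9), the relation $s\sim_kt$ then means $S_{0,t}-S_{0,s}\in\mathcal I$.

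Consider the functions $u\mapsto\langle a,S_{0,u}\rangle$, where $a$ is a linear form of finite degree vanishing on $\mathcal I$. They include the constants and separate exactly the classes of $\sim_k$. They form an algebra, because $S_{0,u}$ is group-like and $\mathcal I$, being generated by primitive elements, is a coideal. So they are dense in $\mathcal C_k$.

By (8), $s\sim_{k+1}t$ therefore means that $\int_s^tS_{0,u}\,d\lambda^i\in\mathcal I$ for all $i$. After left multiplication by $S_{0,s}^{-1}$, this reads

$$S_{s,t}-1\in\bigoplus_i\mathcal Ie_i=R\mathbb A_+ .$$

Since $R\mathbb A_+$ is an ideal, this is equivalent to $\log S_{s,t}\in R\mathbb A_+$. By (9), it is equivalent to $\log S_{s,t}\in[R,R]$.

*Step 3.* Suppose that $\lambda$ is a staircase. Let $\Gamma_k$ be the Cayley graph of $\mathbb F/\mathbb F^{(k)}$. Thus $\Gamma_1$ is the integer grid, and $\Gamma_{k+1}$ is the universal abelian cover of $\Gamma_k$. Let $\lambda_k$ be the lift of $\lambda$ to $\Gamma_k$.

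We claim that $s\sim_kt$ if and only if $\lambda_k(s)=\lambda_k(t)$. This holds for $k=1$. If it holds for $k$, then by (8) the relation $s\sim_{k+1}t$ means that $\lambda_k|_{[s,t]}$ is closed and crosses each edge with algebraic multiplicity zero. Such loops are exactly those that lift to loops in $\Gamma_{k+1}$. This proves the claim, and we conclude by taking $(s,t)=(0,1)$. $\square$

**Remark 2.** For $M=2$, a nontrivial element of $\mathbb F^{(k)}$ has length at least $3^k$ [10, Corollary 4.2]. So two staircases with the same endpoint, with $n$ steps in total and with $w\ne\tilde w$ in $\mathbb F$, satisfy $\mathrm{ord}_1\le1+\log_3n$. For smooth fields the order is governed by the lower central series, and it can grow like a power of $n$ [10].

### 3.2 An example: balanced commutators

Let $\omega_0$ be a single letter. Set $\omega_{k+1}:=\omega_k^{-1}\omega_k'^{-1}\omega_k\omega_k'$, where $\omega_k'$ is a copy of $\omega_k$ written in new letters. For $k\ge1$ we view $\omega_k$ as a staircase loop in $\mathbb R^M$, with $M=2^k$.

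**Theorem 3.5.** *Let $r\ge1$, $\theta_0=1$ and $\theta_k=1+\Sigma_r(\theta_0,\dots,\theta_{k-1})$. Then $\mathrm{ord}_r(\omega_k,0)=\theta_k$ for all $k\ge1$.*

The smooth value $2^k$ is therefore reached exactly when $r\ge k$. For $C^{1,1}$ fields, the numbers $\theta_k+1=2,3,5,8,13,\dots$ are the Fibonacci numbers.

**Proof.** *Step 1.* Let $\beta_0$ be a vertex labelled by $\omega_0$. Obtain $\beta_{k+1}$ by attaching a copy $\beta_k'$ of $\beta_k$, labelled by the new letters, to the root of $\beta_k$. The root of $\beta_k$ then carries copies of $\beta_0,\dots,\beta_{k-1}$, so $|\beta_k|_r=\theta_k$.

The integrals of $\beta_k$ and of its branches solve a triangular system with one coordinate for each vertex. Multiply the right-hand side of the root equation by a constant $p$. We claim that, from any initial point, the jump along $\omega_k$ adds $\pm p$ to the root coordinate and fixes the others.

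This is clear for $k=0$. In the system of $\beta_{k+1}$, let $y$ be the coordinate of the root of $\beta_k'$. By induction, $\omega_k'$ adds $\pm1$ to $y$, and $\omega_k$ adds $\pm py$ to the root coordinate. Their commutator has the stated effect. Hence $\omega_k^{\beta_k}(1)=\pm1$, and the order is at most $\theta_k$.

*Step 2.* Put $\sigma_k(\rho):=\Sigma_\rho(\theta_0,\dots,\theta_{k-1})$, with $\sigma_0=0$. The sequence $\theta_k=1+\sigma_k(r)$ is increasing, so

$$\sigma_{k+1}(\rho)=\rho\,\theta_k\quad(\rho\le1),\qquad\sigma_{k+1}(\rho)=\theta_k+\sigma_k(\rho-1)\quad(\rho\ge1).$$

It follows that

$$\sigma_{k+1}(\rho)\le1+\sigma_k(r-1)+\sigma_k(\rho)\qquad(0\le\rho\le r).\tag{10}$$

On $[1,r]$ this comes from the concavity of $\sigma_k$. On $[0,1]$ both sides are affine and the inequality holds at the endpoints.

We prove by induction that, uniformly in $g\in\mathcal G^r_N$,

$$\|J^g_{\varepsilon\omega_k}-\mathrm{Id}\|_{C^j}=O\big(\varepsilon^{1+\sigma_k(r-j)}\big),\qquad0\le j\le m.\tag{11}$$

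The standard regularity of flows gives $\|J^g_{\varepsilon w}-\mathrm{Id}\|_r=O(\varepsilon)$ for each fixed word $w$. This settles $k=0$.

Let $a=\mathrm{Id}+u$ and $b=\mathrm{Id}+u'$ be the jumps along $\varepsilon\omega_k$ and $\varepsilon\omega_k'$. Then

$$J^g_{\varepsilon\omega_{k+1}}-\mathrm{Id}=\big[(u'\circ a-u')-(u\circ b-u)\big]\circ(a\circ b)^{-1}.$$

Composition with $(a\circ b)^{-1}$ is bounded on $C^j$, so by symmetry it suffices to estimate $u'\circ a-u'$. The chain rule gives

$$|D^j(u'\circ a-u')|\le|(D^ju')\circ a-D^ju'|+C\sum_{i=1}^j\|u'\|_{C^i}\|u\|_{C^{j+1-i}} .$$

The first term is at most $\|u'\|_{C^{j+1}}\|u\|_\infty$ if $j<m$, and at most $\|u'\|_r\|u\|_\infty^\gamma$ if $j=m$. In both cases it is $O(\varepsilon^{1+\sigma_{k+1}(r-j)})$. By concavity and (10), the $i$-th term of the sum has exponent

$$2+\sigma_k(r-i)+\sigma_k(r-j-1+i)\ge2+\sigma_k(r-1)+\sigma_k(r-j)\ge1+\sigma_{k+1}(r-j).$$

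This proves (11). The case $j=0$ and (6) show that the order is at least $\theta_k$. $\square$

## 4 Properties of the jump maps

We now prove the three estimates used in Theorem 3.2. The first two use only the definitions of Section 3.

### 4.1 Upper bound

**Theorem 4.1.** *Let $g\in\mathcal G^r_N$, and let $\psi,\tilde\psi$ have the same endpoint and length at most $\ell$. If $1\le\theta<\infty$ and $\theta\le\mathrm{ord}_r(\psi,\tilde\psi)$, then*

$$\|J^g_\psi-J^g_{\tilde\psi}\|_\infty\le C(r,\theta)\,\ell^\theta .$$

*If the order is infinite, the two maps coincide.*

The idea is to keep the Taylor remainders in the expansion. Each remainder is a continuous function of tree integrals of bounded weight. Integrating such a function gives a bounded weight again, whatever the degree of the polynomials needed to approximate it.

We treat both paths at once. Let $\Omega$ be the disjoint union of two copies of $[0,1]$. Let $\Psi:\Omega\to\mathbb R^M$ restrict to a path on each copy, and define $\Psi^\tau\in C(\Omega)$ on each copy separately. We use two families of closed subspaces of $C(\Omega)$:

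- $V(w)$ is the closed span of the $\Psi^\tau$ with $|\tau|_r\le w$.
- $U(\rho,w,u)$ is the closed span of the products $\Psi^{\tau_1}\cdots\Psi^{\tau_p}$, $p\ge0$, such that all $|\tau_i|_r\le w$ and $\Sigma_\rho(|\tau_1|_r,\dots,|\tau_p|_r)\le u$.

A vector-valued function belongs to one of these spaces if its components do. By (5) and the continuity of the integral,

$$f\in U(r,w,u)\ \Longrightarrow\ \int_0^{\cdot}f\,d\Psi^i\in V(u+1).\tag{12}$$

**Lemma 4.2.** *Let $\rho,K>0$ and $0=w_0<w_1<\dots<w_n$. There are a finite set $E\subset[0,\infty)$ and a constant $C$, depending only on these numbers, with the following property. Let $F$ map $\mathbb R^N$ to a finite-dimensional normed space, with $\|F\|_\rho\le1$. Let $X\in\mathbb R^N$, $\varepsilon\in(0,1]$, and $x_j\in V(w_j)$ with $\|x_j\|_\infty\le K\varepsilon^{w_j}$. Then*

$$F(X+x_1+\dots+x_n)=\sum_{u\in E}F_u,\qquad F_u\in U(\rho,w_n,u),\qquad\|F_u\|_\infty\le C\varepsilon^u .$$

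**Proof.** We argue by induction on $n$, for all $\rho$ at once. For $n=0$ the function is constant, and we take $E=\{0\}$. For $n\ge1$, put $y=X+x_1+\dots+x_{n-1}$. Taylor's formula gives

$$F(y+x_n)=\sum_{0\le j<\rho}\frac1{j!}D^jF(y)[x_n,\dots,x_n]+\mathcal R,\qquad\|\mathcal R\|_\infty\le K^\rho\varepsilon^{\rho w_n}.$$

The remainder $\mathcal R$ is a continuous function of $(x_1,\dots,x_n)$, hence a uniform limit of polynomials in their components. It therefore lies in the closed span of the products of tree integrals of weight at most $w_n$. For every such product $\Sigma_\rho\le\rho w_n$. Thus $\mathcal R\in U(\rho,w_n,\rho w_n)$, as required.

Next, $\|D^jF\|_{\rho-j}\le1$. By induction, $D^jF(y)$ is a finite sum of terms $G_u\in U(\rho-j,w_{n-1},u)$ of size $O(\varepsilon^u)$. If all the numbers $a_i,b_i$ lie in $[0,w_n]$, then

$$\Sigma_\rho(a_1,\dots,a_j,b_1,\dots,b_p)\le\Sigma_\rho(w_n,\dots,w_n,b_1,\dots,b_p)=jw_n+\Sigma_{\rho-j}(b_1,\dots,b_p).$$

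Hence $G_u[x_n,\dots,x_n]$ belongs to $U(\rho,w_n,u+jw_n)$, and its size is $O(\varepsilon^{u+jw_n})$. Grouping the terms with equal exponents completes the proof. $\square$

**Proof of Theorem 4.1.** If $\ell>1$, the estimate follows from (2). Otherwise put $\varepsilon=\ell$, which we may assume positive. Let $\Psi$ equal $\psi/\varepsilon$ on one copy of $[0,1]$ and $\tilde\psi/\varepsilon$ on the other. Fix $X$. The two trajectories form one function $\xi$ on $\Omega$, whose Picard iterates are

$$\xi^0=X,\qquad\xi^{h+1}=X+\varepsilon\int_0^{\cdot}g(\xi^h)\,d\Psi .$$

Since $g$ is $1$-Lipschitz and bounded by $1$, we have $\|\xi-\xi^h\|_\infty\le\varepsilon^{h+1}$.

Apply Lemma 4.2 with $F=g$ and $\rho=r$, and then (12). By induction on $h$ we obtain

$$\xi^h=X+\sum_jx_j,\qquad x_j\in V(w_j),\qquad\|x_j\|_\infty\le K\varepsilon^{w_j},$$

where $K$ and the finite list of exponents $w_j\ge1$ depend only on $r$ and $h$.

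If $w_j<\theta$, every element of $V(w_j)$ takes the same value at the two right endpoints of $\Omega$. The other terms are $O(\varepsilon^\theta)$. Choosing $h\ge\theta$ proves the estimate.

If the order is infinite, let $\Psi$ consist of $\psi$ and $\tilde\psi$ themselves. By polynomial approximation, each Picard iterate lies in the closed span of the constants and the $\Psi^\tau$. So it takes equal values at the two right endpoints, and so does the limit $\xi$. $\square$

### 4.2 Lower bound

Since $J^{cg}_\psi=J^g_{c\psi}$, the function $\Delta_N$ is nondecreasing. For the same reason, to prove $\Delta_N(\varepsilon)\ge c\varepsilon^\theta$ on $(0,1]$, it suffices to treat small $\varepsilon$ with fields whose norms $\|g\|_r$ are bounded independently of $\varepsilon$.

**Theorem 4.3.** *Let $\tau$ be a tree with $N$ vertices such that $\psi^\tau(1)\ne\tilde\psi^\tau(1)$. Then $\Delta_N(\varepsilon)\ge c\,\varepsilon^{|\tau|_r}$ on $(0,1]$, for some $c>0$.*

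**Proof.** After a dilation, both paths have length at most $1$, so all their tree integrals lie in $[-1,1]$. Index the coordinates of $\mathbb R^N$ by the vertices of $\tau$. For a vertex $a$, let $\tau_a$ be the tree formed by $a$ and its descendants, and let $w_a=|\tau_a|_r$.

Let $\kappa_a$ be the $(m+1)$-th largest weight among the children of $a$, or $0$ if $a$ has at most $m$ children. Below, $b$ runs over the children of $a$. The definition of $\Sigma_r$ gives

$$w_a-1=r\kappa_a+\sum_b(w_b-\kappa_a)^+.\tag{13}$$

Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(z)=z$ on $[-1,1]$, and set

$$G_a(y):=\varepsilon^{r\kappa_a}\prod_b\chi\big(\varepsilon^{-\min(w_b,\kappa_a)}y_b\big).$$

This is $\varepsilon^{r\kappa_a}$ times a fixed function with bounded derivatives, composed with a linear map of norm at most $\varepsilon^{-\kappa_a}$. Hence $\|G_a\|_r$ is bounded uniformly in $\varepsilon\in(0,1]$.

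Let $g_i$ be the sum of the fields $G_a\partial_{y_a}$ over the vertices with label $i$. At the point with coordinates $y_b=\varepsilon^{w_b}\psi^{\tau_b}(s)$, all the arguments of $\chi$ lie in $[-1,1]$. So (13) gives

$$G_a(y)=\varepsilon^{w_a-1}\prod_b\psi^{\tau_b}(s).$$

These coordinates therefore solve the equation driven by $\varepsilon\psi$ from the origin. The same holds for $\tilde\psi$. The root coordinates of the two jumps differ by $\varepsilon^{|\tau|_r}\big(\psi^\tau(1)-\tilde\psi^\tau(1)\big)$. $\square$

### 4.3 Planar systems

**Theorem 4.4.** *Let $r=1$ and $\theta=\mathrm{ord}_1(\psi,\tilde\psi)<\infty$. Then $\Delta_2(\varepsilon)\ge c\,\varepsilon^\theta$ on $(0,1]$, for some $c>0$.*

We can no longer give each tree its own coordinate. Instead we store the tree integrals in successively finer displacements of one plane curve.

As in Subsection 3.1, it suffices to treat the pair $(\lambda,0)$. We keep the notation $\sim_j$ and $\mathcal C_j$, and normalize $\lambda$ so that $|\dot\lambda|=1$ almost everywhere. We use the following elementary fact twice.

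**(R)** If $Q$ is uniformly distributed in the Hilbert–Schmidt unit ball of $\mathbb R^{2\times d}$ and $y\ne0$, then $Qy$ has a density bounded by $C_d|y|^{-2}$.

We first choose $P\in\mathbb R^{2\times M}$, with $|P|\le1$, such that almost every $s$ satisfies

$$P\dot\lambda(s)\ne0,\qquad\text{and}\qquad P\lambda(t)=P\lambda(s)\Rightarrow\lambda(t)=\lambda(s)\ \text{ for all }t.\tag{14}$$

To see that $P$ exists, take it at random as in (R), and fix $s$ and $a>0$. The part of the curve at distance at least $a$ from $\lambda(s)$ has a $\delta$-net of $O(1/\delta)$ points. If $P$ identifies a point of this part with $\lambda(s)$, then $|P(y-\lambda(s))|\le\delta$ for some net point $y$. By (R) this event has probability $O(\delta)$, and $\delta$ is arbitrary. So (14) holds almost surely whenever $\dot\lambda(s)\ne0$. Fubini's theorem now gives $P$.

A family of maps $h_\varepsilon:\mathbb R^2\to\mathbb R^{2\times M}$, defined for small $\varepsilon$, is called *admissible* if

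$$\|h_\varepsilon-P\|_\infty+\mathrm{Lip}(h_\varepsilon)=O(\varepsilon).$$

Its trajectory $x_\varepsilon$ solves $\dot x=h_\varepsilon(x)\dot\lambda$ with $x(0)=0$. Note that $\mathrm{Lip}(x_\varepsilon-P\lambda)=O(\varepsilon)$.

**Lemma 4.5.** *Let $j\ge1$ and $\eta>0$, and let $f:[0,1]\to\mathbb R^q$ have its components in $\mathcal C_j$. There are an admissible family and maps $F_\varepsilon:\mathbb R^2\to\mathbb R^q$ such that, for small $\varepsilon$,*

$$\|F_\varepsilon\|_\infty=O(1),\qquad\mathrm{Lip}(F_\varepsilon)=O(\varepsilon^{1-j}),\qquad\int_0^1|F_\varepsilon(x_\varepsilon)-f|\,ds\le\eta .$$

We record a consequence before giving the proof. Suppose that the lemma holds for a given $j$. Let $z:[0,1]\to\mathbb R^d$ be a vector of tree integrals of $\lambda$ of height at most $j+1$. Then $z=\int_0^\cdot f\,d\lambda$ for a matrix $f$ with entries in $\mathcal C_j$. Apply the lemma to this $f$.

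For $Q\in\mathbb R^{2\times d}$ with $|Q|\le1$, the family $h_\varepsilon^Q:=h_\varepsilon+\varepsilon^jQF_\varepsilon$ is admissible, uniformly in $Q$. Its trajectory satisfies, again uniformly in $Q$,

$$\|x^Q_\varepsilon-x_\varepsilon-\varepsilon^jQz\|_\infty\le(\eta+O(\varepsilon))\,\varepsilon^j.\tag{15}$$

Indeed,

$$x^Q_\varepsilon-x_\varepsilon=\int_0^\cdot\big[h^Q_\varepsilon(x_\varepsilon^Q)-h^Q_\varepsilon(x_\varepsilon)\big]d\lambda+\varepsilon^jQ\int_0^\cdot F_\varepsilon(x_\varepsilon)\,d\lambda .$$

The left side is $O(\varepsilon^j)$ by Gronwall's inequality, so the first integral is $O(\varepsilon^{j+1})$.

**Proof of Lemma 4.5.** We may assume $|f|\le1$ and $\eta<1$. It suffices to obtain an error $C\eta$, with $C$ depending only on $q$.

Let $j=1$. Choose a compact set $E$ of measure greater than $1-\eta$ on which (14) holds. On $E$ we have $f=\bar f\circ P\lambda$, with $\bar f$ continuous on the compact set $P\lambda(E)$. Approximate $\bar f$ within $\eta$ by a Lipschitz map $F$ on $\mathbb R^2$ with $|F|\le1$. Then take $h_\varepsilon=P$ and $F_\varepsilon=F$.

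Now assume the lemma for $j$, and let $f$ have its components in $\mathcal C_{j+1}$.

*Step 1: choices independent of $\varepsilon$.* By compactness, there are a vector $z$ of $d$ tree integrals of height at most $j+1$ and a number $a>0$ such that

$$|z(s)-z(t)|<a\ \Longrightarrow\ |f(s)-f(t)|<\eta .\tag{16}$$

Let $K$ be a Lipschitz constant of $z$.

Consider, for integers $l\ge1$, the closed sets

$$\{s:\ |P\lambda(t)-P\lambda(s)|\ge|t-s|/l\ \text{ whenever }|t-s|\le1/l\}.$$

By (14), they increase to a set of full measure. Cut one of them into short pieces. This gives compact sets $E_1,\dots,E_n$, whose union $E$ has measure greater than $1-\eta$, and a number $b>0$ with $|P\lambda(s)-P\lambda(t)|\ge2b|s-t|$ on each $E_i$. For any admissible family and all small $\varepsilon$, it follows that

$$\mathrm{Lip}(x_\varepsilon)\le2,\qquad|x_\varepsilon(s)-x_\varepsilon(t)|\ge b|s-t|\quad(s,t\in E_i).\tag{17}$$

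Let $c\in(0,1)$ be a number to be fixed in Step 2, in terms of $d,a,K,n,b,\eta$ only. By the induction hypothesis, there are families satisfying (15) with $c$ in place of $\eta$.

*Step 2: a random displacement.* Fix a small $\varepsilon$ and take $Q$ at random as in (R). Call $s$ *bad* if some $t\in E$ satisfies

$$|z(s)-z(t)|\ge a\quad\text{and}\quad|x^Q_\varepsilon(s)-x^Q_\varepsilon(t)|\le c\,\varepsilon^j .$$

For such a pair, (15) gives

$$\big|Q(z(s)-z(t))-\varepsilon^{-j}(x_\varepsilon(t)-x_\varepsilon(s))\big|\le4c.\tag{18}$$

In particular, $t$ belongs to one of the sets

$$T_i:=\{t\in E_i:\ |z(s)-z(t)|\ge a,\ \ |x_\varepsilon(t)-x_\varepsilon(s)|\le(K+4)\varepsilon^j\}.$$

These sets depend on $s$ but not on $Q$. By (17), $T_i$ has diameter at most $2(K+4)\varepsilon^j/b$. So the set $\varepsilon^{-j}(x_\varepsilon(T_i)-x_\varepsilon(s))$ lies on a curve of length at most $4(K+4)/b$.

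Pick a point $t_i$ in each nonempty $T_i$. For small $\varepsilon$ we have $|z-z(t_i)|\le c$ on $T_i$. If $s$ is bad, then by (18) some $Q(z(s)-z(t_i))$ lies within $5c$ of the corresponding curve. This neighborhood has area at most $C(K,b)\,c$.

By (R), the probability that $s$ is bad is at most $C_1c$, where $C_1\ge1$ depends only on $d,a,K,n,b$. We fix $c=\eta/C_1$. By Fubini's theorem, for each small $\varepsilon$ there is a matrix $Q_\varepsilon$ whose bad times have measure at most $\eta$. The new admissible family is $h_\varepsilon^{Q_\varepsilon}$. We write $y_\varepsilon$ for its trajectory.

*Step 3: recovering $f$.* Let $G$ be the set of times in $E$ that are not bad, and put $L=2/(c\varepsilon^j)$. By (16) and the definition of bad times, each component $f_i$ satisfies

$$|f_i(s)-f_i(t)|\le\eta+L|y_\varepsilon(s)-y_\varepsilon(t)|\qquad(s,t\in G).$$

Define, as in McShane's extension formula,

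$$F'_i(y):=\min\Big(1,\ \inf_{t\in G}\big\{f_i(t)+L|y-y_\varepsilon(t)|\big\}\Big).$$

This function takes values in $[-1,1]$ and has Lipschitz constant at most $L=O(\varepsilon^{-j})$. On $G$ we have $f_i-\eta\le F'_i(y_\varepsilon)\le f_i$. The complement of $G$ has measure at most $2\eta$. Hence $\int_0^1|F_i'(y_\varepsilon)-f_i|\,ds\le5\eta$, which proves the lemma for $j+1$. $\square$

**Proof of Theorem 4.4.** Write $\theta=k+1$. Since $\lambda$ is a loop, $k\ge1$. By (7), there is a tree $\tau$ of height $k+1$ such that $z=\lambda^\tau$ satisfies $z(1)\ne0$.

Apply (15) with $j=k$, $\eta=|z(1)|/2$ and $Q$ a unit vector of $\mathbb R^2$. For small $\varepsilon$ we get

$$|x_\varepsilon^Q(1)-x_\varepsilon(1)|\ge|z(1)|\,\varepsilon^k/3 .$$

So one of the fields $h_\varepsilon,h_\varepsilon^Q$, call it $h$, has a trajectory $x$ with $|x(1)|\ge|z(1)|\varepsilon^k/6$.

Set $g(y):=h(y/\varepsilon)$. By admissibility, $\|g\|_1$ is bounded uniformly in $\varepsilon$. The curve $\varepsilon x$ solves the equation with field $g$ driven by $\varepsilon\lambda$. Therefore $|J^g_{\varepsilon\lambda}(0)|\ge|z(1)|\,\varepsilon^{k+1}/6$. $\square$
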